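# EPSILON-NORMALS AND CLARKE'S GRADIENTS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For every closed set in every Banach space, the weak\* closed convex cone generated by limits of bounded nets of Fréchet epsilon-normals is shown to be the polar of a weak form of Clarke's tangent cone. This gives a necessary and sufficient condition on the set for that cone to be Clarke's normal cone. One consequence is that, on any Banach space, Clarke's generalized gradient of a weakly lower semicontinuous Lipschitz function is generated by such limits of Fréchet epsilon-subgradients. For Lipschitz functions, weak sequential lower semicontinuity suffices exactly when the space does not contain $\ell_1$. Sequences can replace nets for all closed sets exactly when the dual ball is weak\* sequentially compact.

**1. Introduction.** Our aim is to determine, with no assumption on the Banach space, how much of Clarke's normal cone and generalized gradient can be recovered from Fréchet $\varepsilon$-normals and $\varepsilon$-subgradients. We first recall Clarke's objects [5].

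Throughout, $E$ is a real Banach space with open unit ball $B$, $C\subset E$ is closed, $d_C$ is its distance function, and $x\in C$. A vector $y$ lies in the *Clarke tangent cone* $T_C(x)$ if for each $\rho>0$ there is a $\delta>0$ with

$$d_C(z+ty)\le\rho t\qquad\text{for all } z\in C\cap B(x,\delta),\ t\in(0,\delta).\tag{1.1}$$

This cone is closed and convex, and its polar $N_C(x)=T_C(x)^\circ$ is the *Clarke normal cone*. If $f:E\to(-\infty,+\infty]$ is lower semicontinuous (lsc) and finite at $x$, its *generalized gradient* is

$$\partial f(x):=\{v^*:(v^*,-1)\in N_{\operatorname{epi}f}(x,f(x))\}.$$

Treiman [19] built a cone $N_F(C,x)$ and a gradient $\partial_Ff(x)$ from weak\* limits of sequences of Fréchet $\varepsilon$-normals and $\varepsilon$-subgradients. He proved that

$$N_F(C,x)=N_C(x),\qquad \partial_Ff(x)=\partial f(x)\tag{1.2}$$

when $E$ has an equivalent Fréchet smooth norm. He also gave a Hadamard version for Gateaux smooth norms, and showed that the inclusions "$\subset$" hold in all Banach spaces.

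Mordukhovich and Shao [16] extended (1.2) to Asplund spaces. By the work of Fabian and Mordukhovich [10], no other space satisfies (1.2) for all closed sets. Borwein and Ioffe [2] treated other kinds of smoothness. Ioffe [13] described $N_C(x)$ in every Banach space, but used subgradients along finite dimensional subspaces in place of Fréchet $\varepsilon$-normals. On the tangential side, Borwein and Strojwas [3] described $T_C(x)$ by weak tangents in reflexive spaces and also studied weakly compact sets. Jourani and Zakaryan [14] characterized Asplund spaces by a related formula.

These results do not say what the Fréchet cone of a general closed set is outside Asplund spaces, or for which sets (1.2) survives. We answer both questions for the cone $N_b(C,x)$, which is defined like $N_F(C,x)$ but with bounded nets. The two cones agree if the dual ball is weak\* sequentially compact. This covers all separable spaces, all Asplund spaces [18], and all spaces with a Gateaux smooth norm [12].

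The main result (Theorem 4.3) is that, for every closed set in every Banach space,

$$N_b(C,x)=T^w_C(x)^\circ.\tag{1.3}$$

Here $T_C^w(x)$ is obtained by asking in (1.1) only that $z+ty$ lie in the weak closure of a suitably bounded part of $C+\rho tB$. The weak topology may be replaced by the finer topology generated by all Lipschitz, Fréchet differentiable maps into Asplund spaces. When $E$ is Asplund this is the norm topology, and (1.3) becomes the first formula of (1.2). In any space, $N_b(C,x)=N_C(x)$ whenever $d_C$ is lsc for that finer topology.

Sections 2–4 deal with normals, and §§5–6 with gradients. In §7 we show that the range of topologies is optimal among locally convex ones, and that nets cannot be avoided in general. Hadamard normals are not studied here.

**2. Local normals and test maps.** We use the normals of [19].

**DEFINITION 2.1.** Let $z\in C$ and $\varepsilon>0$. A functional $v^*\in E^*$ is an *$F_\varepsilon$-normal* to $C$ at $z$ if $\langle v^*,c-z\rangle\le\varepsilon\|c-z\|$ for all $c\in C$ near $z$.

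Recall that a Banach space is *Asplund* if each continuous convex function on it is Fréchet differentiable on a dense set. This class contains the reflexive spaces and the spaces with a Fréchet smooth norm [8]. It is stable under closed subspaces and finite products.

**DEFINITION 2.2.** Let $U\subset E$ be open. A *test map* on $U$ is a Lipschitz, Fréchet differentiable map from $U$ into an Asplund space. Let $\gamma_U$ be the coarsest topology on $U$ that makes all test maps continuous. A topology on $U$ is *admissible* if it lies between the weak topology and $\gamma_U$.

Finitely many test maps can be combined into one with values in a product. Hence, if $A\subset U$ and $a\in U$ is not in the $\gamma_U$-closure of $A$, there is a test map $\Phi$ with

$$\Phi(a)=0,\qquad \|\Phi\|\ge1\ \text{ on } A.\tag{2.1}$$

Note also that a $\gamma_U$-lsc function restricts to a $\gamma_{U'}$-lsc function on each open $U'\subset U$.

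**EXAMPLE 2.3.** The weak topology is always admissible. If $E$ is Asplund, the identity is a test map, so the norm topology is admissible. In $L^\infty[0,1]$ and $C[0,1]$, the topology $\gamma_U$ is finer than both the weak topology and the topology of the $L^2$ norm.

**3. The normal and tangent cones.** None of the cones in this section changes when $E$ is given an equivalent norm.

**DEFINITION 3.1.** Let $\hat N_b(C,x)$ be the set of weak\* limits of bounded nets $(v_i^*)$ such that $v_i^*$ is an $F_{\varepsilon_i}$-normal to $C$ at $z_i$, where $z_i\to x$ and $\varepsilon_i\to0$. Let $\hat N_F(C,x)$ be the subset obtained from sequences. Put

$$N_b(C,x):=\operatorname{cl}^*\operatorname{co}\hat N_b(C,x),\qquad N_F(C,x):=\operatorname{cl}^*\operatorname{co}\hat N_F(C,x).$$

All four sets are cones containing $0$.

**LEMMA 3.2.** *A vector $y$ belongs to $N_b(C,x)^\circ$ if and only if for each $\lambda>0$ there is an $\varepsilon>0$ with the following property: $\langle v^*,y\rangle\le\lambda$ for every $F_\varepsilon$-normal $v^*$ with $\|v^*\|\le1$ at a point of $C\cap B(x,\varepsilon)$. If the dual ball is weak\* sequentially compact, then $N_F(C,x)=N_b(C,x)$.*

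**PROOF.** Suppose the condition holds, and let $v_i^*\to v^*$ be as in Definition 3.1, with $\|v_i^*\|\le R$. Applying the condition to $v_i^*/R$ gives $\langle v^*,y\rangle\le R\lambda$ for all $\lambda>0$. So $y\in N_b(C,x)^\circ$.

If the condition fails for some $\lambda$, there are $F_{1/k}$-normals $v_k^*$ at points $z_k\to x$ with $\|v_k^*\|\le 1$ and $\langle v_k^*,y\rangle>\lambda$. A convergent subnet shows that $y\notin N_b(C,x)^\circ$.

In the sequentially compact case, a convergent subsequence shows that $y\notin N_F(C,x)^\circ$. The two cones then have the same polar, and so coincide. $\square$

**DEFINITION 3.3.** Let $\tau$ be a topology on an open neighborhood $U$ of $x$. The set $T_C^\tau(x)$ consists of those $y\in E$ with the following property. For each $\rho>0$ there are $M>\|y\|$ and $\delta>0$ such that $B(x,(M+1)\delta)\subset U$ and

$$z+ty\in\operatorname{cl}_\tau\big[(C+\rho tB)\cap B(z,Mt)\big]\tag{3.1}$$

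for all $z\in C\cap B(x,\delta)$ and $t\in(0,\delta)$.

The norm topology gives $T_C(x)$, and coarser topologies give larger sets. Writing $w$ for the weak topology, we have for each admissible $\tau$

$$T_C(x)\subset T_C^{\gamma_U}(x)\subset T^\tau_C(x)\subset T_C^w(x).\tag{3.2}$$

**4. Normal cone theorem.** Two known results are needed.

**THEOREM 4.1** [7]. *Let $(P,d)$ be a complete metric space, and let $\Lambda:P\to(-\infty,+\infty]$ be lsc and bounded below. Suppose $\Lambda(p_0)\le\inf\Lambda+\alpha<\infty$, and let $\kappa>0$. Then there is a $p_1$ with $\Lambda(p_1)\le\Lambda(p_0)$, $d(p_1,p_0)\le\alpha/\kappa$, and $\Lambda(p)\ge\Lambda(p_1)-\kappa d(p,p_1)$ for all $p$.*

**THEOREM 4.2** [9]. *Let $G$ be a real-valued lsc function on an Asplund space $Y$. For each $\xi$ in a dense subset of $Y$ there is a $\xi^*\in Y^*$ with $G(\xi+k)\ge G(\xi)+\langle\xi^*,k\rangle-o(\|k\|)$ as $k\to0$.*

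We can now state the main result.

**THEOREM 4.3.** *Let $E$ be any Banach space, $C\subset E$ closed, and $x\in C$. For every admissible topology $\tau$ on an open neighborhood $U$ of $x$,*

$$T_C^\tau(x)=N_b(C,x)^\circ\qquad\text{and}\qquad N_b(C,x)=T^\tau_C(x)^\circ.\tag{4.1}$$

*In particular, $T_C^\tau(x)$ is a closed convex cone independent of $\tau$, and*

$$N_b(C,x)=N_C(x)\iff T^\tau_C(x)=T_C(x).$$

*If the dual ball is weak\* sequentially compact, $N_b$ may be replaced by $N_F$.*

The proof rests on a lemma that turns a failure of (3.1) at one scale into an $\varepsilon$-normal. Combining Theorem 4.1 with a differentiable function goes back to Ekeland and Lebourg [8]. The parameter $s$ below plays the role it has in proofs of mean value inequalities (compare [6]), and passing subgradients through an infimal convolution is a standard device. Here the convolution is taken in the range of the test map, so nothing is required of $E$.

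**LEMMA 4.4.** *Let $z\in C$, $y\in E$, $t,\eta>0$, $0<\lambda<\rho$, and $M\ge\|y\|+\rho+\rho/\eta$. Suppose a test map $\Phi:B(z,Mt)\to Y$ satisfies*

$$\Phi(z+ty)=0,\qquad\|\Phi\|\ge1\ \text{ on }(C+\rho tB)\cap B(z,Mt).$$

*Then at some point of $C\cap B(z,Mt)$ there is an $F_{2\eta}$-normal $v^*$ with $\|v^*\|\le1$ and $\langle v^*,y\rangle>\lambda$.*

**PROOF.** Translations and dilations preserve $F_\varepsilon$-normals, so we take $z=0$ and $t=1$. Fix $\mu,\nu$ with $\lambda<\mu<\nu<\rho$. Then fix $\kappa\in(0,\eta)$ with $(\mu-\kappa)/(1+\kappa)>\lambda$.

Give $P=C\times E\times[0,1]$ the sum metric $d$. For $p=(c,u,s)\in P$ put

$$\pi(p)=c+u+sy,\qquad\psi(p)=\eta\|c\|+\|u\|+\mu s,$$

and let $\Omega=\{p:\psi(p)\le\nu\}$. On $\Omega$ we have $\|\pi(p)\|\le\nu/\eta+\nu+\|y\|<M$. Thus $H=\Phi\circ\pi$ is defined on $\Omega$ and has some Lipschitz constant $L>0$.

The function $\Theta=\psi+\nu\|H\|$ is also Lipschitz on $\Omega$, and

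$$\Theta(p)<\nu\quad\Longrightarrow\quad\psi(p)<\nu\ \text{ and }\ s>0.\tag{4.2}$$

Indeed, if $p\in\Omega$ and $s=0$, then $\pi(p)\in C+\rho B$, so $\|H(p)\|\ge1$.

Define a Lipschitz function on $Y$ by

$$G(\xi)=\inf_{p\in\Omega}\big[\psi(p)+\nu\|\xi-H(p)\|\big].$$

The choice $p=(0,0,1)$ gives $G(0)\le\mu<\nu$. So we can take $\xi$ and $\xi^*$ as in Theorem 4.2 with $G(\xi)+\nu\|\xi\|<\nu$. For all small $r>0$,

$$G(\xi+k)\ge G(\xi)+\langle\xi^*,k\rangle-\kappa r/4\qquad\text{whenever }\|k\|\le Lr.\tag{4.3}$$

For such an $r$ choose $p_0\in\Omega$ with

$$\psi(p_0)+\nu\|\xi-H(p_0)\|\le G(\xi)+\kappa r/4,$$

and let $\Omega_r=\{p\in\Omega:d(p,p_0)\le r\}$. Then $\Theta(p_0)\le G(\xi)+\nu\|\xi\|+\kappa r/4$. Since $\Theta$ is Lipschitz, we can fix $r$ so small that $\Theta<\nu$ on $\Omega_r$.

Let $p\in\Omega_r$ and $k=H(p)-H(p_0)$. Then $\|k\|\le Lr$ and

$$G(\xi+k)\le\psi(p)+\nu\|\xi-H(p_0)\|\le G(\xi)+\psi(p)-\psi(p_0)+\kappa r/4.$$

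Together with (4.3), this shows that $\Lambda(p):=\psi(p)-\langle\xi^*,H(p)\rangle$ satisfies $\Lambda\ge\Lambda(p_0)-\kappa r/2$ on the complete space $\Omega_r$. Theorem 4.1 gives $p_1=(c_1,u_1,s_1)\in\Omega_r$ with $d(p_1,p_0)\le r/2$ and

$$\Lambda(p)\ge\Lambda(p_1)-\kappa d(p,p_1)\qquad(p\in\Omega_r).$$

By (4.2), $s_1>0$ and $\Omega_r$ is a neighborhood of $p_1$ in $P$.

Put $v_1^*=\xi^*\circ\Phi'(\pi(p_1))$. As $p\to p_1$ in $P$, the last inequality gives

$$\langle v_1^*,\pi(p)-\pi(p_1)\rangle\le\psi(p)-\psi(p_1)+\kappa d(p,p_1)+o(d(p,p_1)).$$

Varying $u$ alone yields $\|v_1^*\|\le1+\kappa$. Decreasing $s$ alone yields $\langle v_1^*,y\rangle\ge\mu-\kappa$. Varying $c$ alone shows that $v_1^*$ is an $F_{2\eta}$-normal at $c_1$, because $\eta+\kappa<2\eta$. Finally $\|c_1\|\le\nu/\eta<M$. Take $v^*=v_1^*/(1+\kappa)$. $\square$

**PROOF OF THEOREM 4.3.** By (3.2), the first equality in (4.1) follows from

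$$T_C^w(x)\subset N_b(C,x)^\circ\subset T_C^{\gamma_U}(x).$$

Let $y\in T^w_C(x)$ and $\rho>0$, and take $M,\delta$ from Definition 3.3. Put $\varepsilon=\min\{\delta,\rho/(M+\rho)\}$. Let $v^*$ be an $F_\varepsilon$-normal at $z\in C\cap B(x,\varepsilon)$ with $\|v^*\|\le1$.

A point of $(C+\rho tB)\cap B(z,Mt)$ has the form $c+u$, where $c\in C$, $\|u\|<\rho t$ and $\|c-z\|<(M+\rho)t$. For small $t$, all these points satisfy

$$\langle v^*,c+u-z\rangle\le\varepsilon(M+\rho)t+\rho t\le2\rho t.$$

This inequality passes to the weak closure, so $\langle v^*,y\rangle\le2\rho$. By Lemma 3.2, $y\in N_b(C,x)^\circ$.

Now let $y\notin T_C^{\gamma_U}(x)$, and take a $\rho$ for which Definition 3.3 fails. Given $\varepsilon>0$, put $\eta=\varepsilon/2$ and $M=\|y\|+\rho+\rho/\eta$. Choose $\delta$ with $B(x,(M+1)\delta)\subset U\cap B(x,\varepsilon)$.

Then (3.1) fails for $\gamma_U$ at some $z\in C\cap B(x,\delta)$ and $t\in(0,\delta)$. By (2.1) and Lemma 4.4, there is an $F_\varepsilon$-normal $v^*$ at a point of $C\cap B(x,\varepsilon)$ with $\|v^*\|\le1$ and $\langle v^*,y\rangle>\rho/2$. By Lemma 3.2, $y\notin N_b(C,x)^\circ$.

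The remaining assertions follow from the bipolar theorem and Lemma 3.2. $\square$

**COROLLARY 4.5.** *Let $E$ be any Banach space. Suppose that on an open neighborhood $U$ of $x$ there is a $\gamma_U$-lsc function $\varphi$ with $d_C\le\varphi\le Kd_C$ for some constant $K$. Then $N_b(C,x)=N_C(x)$.*

**PROOF.** The set in brackets in (3.1) lies in the $\gamma_U$-closed set $\{\varphi\le K\rho t\}$. So (3.1) for $\gamma_U$ implies $d_C(z+ty)\le K\rho t$. Hence $T_C^{\gamma_U}(x)=T_C(x)$. $\square$

**EXAMPLE 4.6.** The corollary applies in each of the following cases.

(a) $E$ is Asplund and $C$ is any closed set. This recovers the first formula of (1.2), as proved in [19] and [16].

(b) $d_C$ is weakly lsc. This includes finite unions of closed convex sets and weakly compact sets. It also includes weak\* closed subsets of dual spaces, since adding a closed ball to such a set leaves it weak\* closed.

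(c) Near $x$ we have $C=\Phi^{-1}(D)$, where $\Phi$ is a test map and $D$ is any closed set, and an error bound $d_C\le K\,d_D\circ\Phi$ holds. Take $\varphi=K\,d_D\circ\Phi$. The upper estimate for $\varphi$ holds near $x$ because $\Phi$ is Lipschitz.

**5. From normals to subgradients.** Let $f:E\to(-\infty,+\infty]$ be lsc and finite at $x$. We give $E\times\mathbf R$ the norm $\|h\|+|\beta|$.

**DEFINITION 5.1.** A functional $v^*$ is an *$F_\varepsilon$-subgradient* of $f$ at $z$ if $f(z)$ is finite and $f(z+h)\ge f(z)+\langle v^*,h\rangle-\varepsilon\|h\|$ for all small $h$.

Consider bounded nets $(v_i^*)$ in which $v_i^*$ is an $F_{\varepsilon_i}$-subgradient of $\sigma_if$ at $z_i$, where $\sigma_i>0$, $\varepsilon_i\to0$ and $(z_i,f(z_i))\to(x,f(x))$. Let $\hat\partial_bf(x)$ be the set of weak\* limits of those with $\sigma_i\equiv1$. Let $\hat\partial_b^\infty f(x)$ be the set of weak\* limits of those with $\sigma_i\to0$. Put

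$$\partial_bf(x):=\operatorname{cl}^*\operatorname{co}\big[\hat\partial_bf(x)+\hat\partial_b^\infty f(x)\big].$$

Using sequences in place of nets gives Treiman's $\partial_Ff(x)$.

The next lemma converts normals to the epigraph, including horizontal ones, into subgradients in any Banach space.

**LEMMA 5.2.** *Let $(v^*,-s)$ be an $F_\varepsilon$-normal to $\operatorname{epi}f$ at $(z,\zeta)$. Then $v^*$ is an $F_{3\varepsilon}$-subgradient of $\sigma f$ at $z'$ for some $z'$ and $\sigma>0$ with*

$$\|z'-z\|\le\varepsilon,\qquad f(z')\le\zeta+\varepsilon,\qquad|\sigma-s|\le2\varepsilon.$$

**PROOF.** Take $(z,\zeta)=(0,0)$, so that $f(0)\le 0$. There is an $R>0$ such that

$$\langle v^*,h\rangle\le s\beta+\varepsilon|\beta|+\varepsilon\|h\|\qquad\text{if }\|h\|\le R,\ |\beta|\le R,\ f(h)\le\beta.\tag{5.1}$$

Taking $h=0$ and $\beta=R$ gives $s\ge-\varepsilon$. Put $a=\max\{s-\varepsilon,0\}$ and $b=s+2\varepsilon$, so that $b>a$ and $b\ge\varepsilon$. We claim that, for all small $r>0$,

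$$\langle v^*,h\rangle\le\max\{af(h),bf(h)\}+\varepsilon\|h\|\qquad\text{if }\|h\|\le r,\ f(h)<\infty.\tag{5.2}$$

If $0\le f(h)\le R$, use (5.1) with $\beta=f(h)$. If $f(h)>R$, the right side exceeds $\varepsilon R\ge\|v^*\|r$. If $f(h)<0$ and $a=0$, use $\beta=0$.

It remains to treat $f(h)<0$ with $a>0$. If $f(h)\le-R$, then $\beta=-R$ would give $aR\le(\|v^*\|+\varepsilon)r$, which is false for small $r$. So we may again use $\beta=f(h)$. This proves (5.2).

Fix such an $r$ with $r\le\varepsilon$ and $\|v^*\|r\le\varepsilon^2/2$. Put

$$\theta(\beta)=\tfrac12(a+b)\beta+\tfrac12(b-a)\sqrt{\beta^2+\omega^2},\qquad\theta(+\infty)=+\infty,$$

where $\omega>0$ is so small that $\theta(0)\le\varepsilon r/2$. Then $a<\theta'<b$ and $\theta(\beta)\ge\max\{a\beta,b\beta\}$.

By (5.2), the lsc function $\theta(f(h))-\langle v^*,h\rangle+\varepsilon\|h\|$ is nonnegative on $\{\|h\|\le r\}$. Its value at $0$ is at most $\varepsilon r/2$. Theorem 4.1 with $\kappa=\varepsilon$ gives a $z'$ with $\|z'\|\le r/2$ and

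$$\theta(f(z'))\le\varepsilon r/2+\|v^*\|r\le\varepsilon^2,$$

such that, for all small $h$,

$$\theta(f(z'+h))\ge\theta(f(z'))+\langle v^*,h\rangle-2\varepsilon\|h\|.$$

The first estimate gives $f(z')\le\varepsilon$, since $b\ge\varepsilon$. Let $\sigma=\theta'(f(z'))\in(a,b)$. Applying the increasing differentiable function $\theta^{-1}$ to the second estimate gives

$$\sigma f(z'+h)\ge\sigma f(z')+\langle v^*,h\rangle-2\varepsilon\|h\|-o(\|h\|).\qquad\square$$

**LEMMA 5.3.** *The following identity holds, as does its analogue for sequences:*

$$\hat N_b(\operatorname{epi}f,(x,f(x)))=\{s(v^*,-1):s>0,\ v^*\in\hat\partial_bf(x)\}\cup\big(\hat\partial_b^\infty f(x)\times\{0\}\big).$$

**PROOF.** If $v^*$ is an $F_\varepsilon$-subgradient of $\sigma f$ at $z$, then $(v^*,-\sigma)$ is an $F_\varepsilon$-normal at $(z,f(z))$. This gives "$\supset$".

Conversely, let $(v_i^*,-s_i)\to(v^*,-s)$ be as in Definition 3.1, and apply Lemma 5.2 to each term. Then $z_i'\to x$ and $\sigma_i\to s$, so $s\ge0$. Also $f(z_i')\to f(x)$ by lower semicontinuity.

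If $s=0$, then $v^*\in\hat\partial_b^\infty f(x)$. If $s>0$, then $v_i^*/\sigma_i$ is an eventually bounded net of $F_{3\varepsilon_i/\sigma_i}$-subgradients of $f$. Hence $v^*/s\in\hat\partial_bf(x)$. $\square$

**6. The gradient theorem.** Theorem 4.3 now carries over to functions.

**THEOREM 6.1.** *Let $f$ be an lsc function on any Banach space $E$, finite at $x$.*

(a) *For each admissible topology $\tau$ near $(x,f(x))$,*

$$\partial_bf(x)=\{v^*:\langle v^*,y\rangle\le\beta\ \text{ for all }(y,\beta)\in T^\tau_{\operatorname{epi}f}(x,f(x))\}.$$

(b) *If $f$ is Lipschitz and $\gamma_U$-lsc (for instance, weakly lsc) on an open neighborhood $U$ of $x$, then*

$$\partial f(x)=\partial_bf(x)=\operatorname{cl}^*\operatorname{co}\hat\partial_bf(x).$$

(c) *If the dual ball is weak\* sequentially compact, then $\partial_bf(x)=\partial_Ff(x)$.*

**PROOF.** Let $K$ be the convex hull of the cone in Lemma 5.3. By that lemma $\hat\partial_b^\infty f(x)$ is a cone containing $0$, and

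$$\{v^*:(v^*,-1)\in K\}=\operatorname{co}\hat\partial_bf(x)+\operatorname{co}\hat\partial^\infty_bf(x)=\operatorname{co}\big[\hat\partial_bf(x)+\hat\partial^\infty_bf(x)\big].$$

Suppose $(v_i^*,-s_i)\in K$ converges weak\* to $(v^*,-1)$. Then eventually $(v_i^*/s_i,-1)\in K$, and $v_i^*/s_i\to v^*$. Therefore

$$\partial_bf(x)=\{v^*:(v^*,-1)\in N_b(\operatorname{epi}f,(x,f(x)))\}.\tag{6.1}$$

The same argument relates $\partial_F$ to $N_F$. Theorem 4.3 now gives (a), and Lemma 3.2 gives (c).

For (b), let $L\ge1$ be a Lipschitz constant of $f$ on $U$. The function $\varphi(z,\beta)=\max\{f(z)-\beta,0\}$ is $\gamma_{U\times\mathbf R}$-lsc. Near $(x,f(x))$ it satisfies $d_{\operatorname{epi}f}\le\varphi\le L\,d_{\operatorname{epi}f}$. So Corollary 4.5 and (6.1) give $\partial_bf(x)=\partial f(x)$.

Finally, an $F_\varepsilon$-subgradient of $\sigma f$ at a point of $U$ has norm at most $\sigma L+\varepsilon$. Hence $\hat\partial_b^\infty f(x)=\{0\}$. $\square$

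**EXAMPLE 6.2.** Let $g,h:\mathbf R\to\mathbf R$ be arbitrary Lipschitz functions. On $L^\infty[0,1]$ or $C[0,1]$ put

$$f(u)=\int_0^1g(u(t))\,dt+\operatorname*{ess\,sup}_t h(u(t)).$$

The first term is continuous for the $L^2$ norm. The second is the supremum of the weakly continuous functions $h(\chi(u))$, where $\chi$ runs over the characters of the algebra. So Theorem 6.1(b) applies at every point, and on $C[0,1]$ sequences suffice. Neither space is Asplund, and $L^\infty[0,1]$ has no equivalent Gateaux smooth norm.

Weak semicontinuity is usually checked along sequences. The next theorem says when this is enough. The seminorm in its proof is akin to the octahedral norms studied by Godefroy [11].

**THEOREM 6.3.** *The equality $\partial_bf=\partial f$ holds for all weakly sequentially lsc Lipschitz functions $f:E\to\mathbf R$ if and only if $E$ contains no isomorphic copy of $\ell_1$.*

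**PROOF.** Suppose $E$ does not contain $\ell_1$. Then each point in the weak closure of a bounded set is the weak limit of a sequence from that set. For separable $E$ this is in Rosenthal [17]. The general case follows because, by Kaplansky's theorem, the point lies in the weak closure of a countable subset. Thus $f$ is weakly lsc on every ball, and Theorem 6.1(b) applies.

Now let $(e_n)\subset E$ be equivalent to the $\ell_1$ basis, with $\|e_n\|\le1$. Write $Ja=\sum a_ne_n$ for $a\in\ell_1$, and $Qu^*=(\langle u^*,e_n\rangle)_n$ for $u^*\in E^*$. By the Hahn–Banach theorem, some weak\* compact set $W\subset E^*$ has $Q(W)=\{-1,1\}^{\mathbf N}$. By Zorn's lemma we can take $W$ minimal.

If $O\subset W$ is nonempty and relatively open, then $Q(W\setminus O)$ is a proper closed subset of $\{-1,1\}^{\mathbf N}$, so it misses a cylinder. Consequently:

$(*)$ There is an $m$ such that every sequence of signs indexed by $n>m$ equals $(\langle u^*,e_n\rangle)_{n>m}$ for some $u^*\in O$.

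Put $q(z)=\max_{u^*\in W}|\langle u^*,z\rangle|$, so that $q(Ja)=\|a\|_1$. Define

$$f(z)=\inf_{a\in\ell_1}\big[2q(z-Ja)-\|a\|_1\big].$$

The bracket is at least $\|a\|_1-2q(z)$, so $f$ is finite. It is Lipschitz because $q$ is.

To prove weak sequential lower semicontinuity, let $z_k\to z$ weakly. We may assume that $f(z_k)$ converges. Choose $a^k$ within $1/k$ of the infimum defining $f(z_k)$. The sequence $(a^k)$ is bounded in $\ell_1$.

After passing to a subsequence, $a^k$ converges coordinatewise to some $a\in\ell_1$. By a gliding hump argument we may also assume that there are vectors $b^k$ with disjoint finite supports such that

$$\|a^k-a-b^k\|_1\to0,\qquad\|b^k\|_1\to\beta.$$

Then $\|a^k\|_1\to\|a\|_1+\beta$.

Given $\delta>0$, choose a sign $\omega$ for which the relatively open set

$$O=\{u^*\in W:\omega\langle u^*,z-Ja\rangle>q(z-Ja)-\delta\}$$

is nonempty. By $(*)$, some $u^*\in O$ has $\omega\langle u^*,Jb^k\rangle=-\|b^k\|_1$ for all large $k$. Testing with $u^*$ gives $\liminf q(z_k-Ja^k)\ge q(z-Ja)-\delta+\beta$. Hence

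$$\lim f(z_k)\ge2q(z-Ja)-\|a\|_1+\beta-2\delta\ge f(z)-2\delta.$$

So $f$ is weakly sequentially lsc.

Finally, fix $z\in E$ and $t>0$. Choose a finitely supported $a$ within $t/2$ of the infimum defining $f(z)$, and an $n$ outside its support. Changing the $n$th coordinate of $a$ to $\pm t$ shows that $f(z\pm te_n)\le f(z)-t/2$.

An $F_\varepsilon$-subgradient at $z$ would give $f(z+te_n)+f(z-te_n)\ge2f(z)-2\varepsilon t$ for small $t$. So none exists for $\varepsilon<1/2$. Thus $\partial_bf$ is empty everywhere, while the generalized gradient of a Lipschitz function is never empty. $\square$

**7. Sharpness of the normal cone theorem.** In Example 4.6(b) it is not enough for $C$ itself to be weakly closed. Passing to the indicator function of the next set also shows that the Lipschitz hypothesis cannot be dropped from Theorem 6.1(b).

**EXAMPLE 7.1.** Give $E=\ell_1\times\ell_1\times\mathbf R^2$ the sum norm, and consider the weakly closed set

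$$C=\Big\{(u,w,r,s):\ r\ge0,\ \ w_n=r|u_n|\text{ for all }n,\ \ \sum_nw_n\ge rs\Big\}.$$

Let $y=(0,0,0,1)$. Points of $C$ with positive third coordinate satisfy $\|u\|_1\ge s$. Hence $d_C((0,0,r,0)+ty)\ge t$ for $0<t<r$, and so $y\notin T_C(0)$.

Now let $\rho,t>0$, and let $z=(u,w,r,s)\in C$ with $r<\rho/2$. Every weak neighborhood of $0$ in $\ell_1$ contains differences $h=e_m-e_n$ of distinct basis vectors with $m,n$ arbitrarily large. For large $m,n$ we have $\|u+th\|_1\ge\|u\|_1+t$. Therefore

$$\big(u+th,\ (r|u_j+th_j|)_j,\ r,\ s+t\big)\in C.$$

The point $z+ty+(th,0,0,0)$ is within $2rt<\rho t$ of this point, and is at distance $3t$ from $z$. So (3.1) holds for the weak topology with $M=4$. Thus $y\in T^w_C(0)$, and $N_b(C,0)\ne N_C(0)$ by Theorem 4.3.

The last theorem uses the factorization theorem for Asplund operators.

**THEOREM 7.2** ([18]; see also [4]). *A bounded operator $J:E\to Z$ between Banach spaces factors through an Asplund space if and only if the image under $J^*$ of the closed unit ball of $Z^*$ has the following property: each of its nonempty subsets has nonempty relatively weak\* open subsets of arbitrarily small diameter.*

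**THEOREM 7.3.** *Let $E$ be a Banach space.*

(a) *Let $\tau$ be a locally convex topology on $E$ between the weak and norm topologies. Then (4.1) holds for all closed $C$ and all $x\in C$ if and only if $\tau$ is admissible.*

(b) *One has $N_F(C,x)=N_b(C,x)$ for all closed $C$ and all $x\in C$ if and only if the dual ball is weak\* sequentially compact.*

For the norm topology, (a) amounts to the converse of Fabian and Mordukhovich [10], and we follow their use of roughness. The role of sequential compactness in comparing limit derivatives was examined by Borwein and Fitzpatrick [1].

Following Leach and Whitfield [15], call a continuous seminorm $g$ *rough*, with constant $c>0$, if for each $z\in E$ there are functionals $u_n^*,\tilde u_n^*\le g$ with

$$\langle u_n^*,z\rangle\to g(z),\qquad\langle\tilde u_n^*,z\rangle\to g(z),\qquad\|u_n^*-\tilde u_n^*\|>c.$$

**LEMMA 7.4.** *Let $g\le L\|\cdot\|$ be rough with constant $c$, and let $g(z)=1$. Every $F_\varepsilon$-normal $v^*$ to $\{g\ge1\}$ at $z$ satisfies*

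$$\|v^*\|\le(1+L\|z\|)(1+2L/c)\,\varepsilon.$$

**PROOF.** Put $\varepsilon'=(1+L\|z\|)\varepsilon$ and fix a small $r>0$. For $\|h\|=r$ and large $n$, define $s_n(h)$ by

$$\langle u_n^*,z+h+s_n(h)z\rangle=1.$$

Then $z+h+s_n(h)z\in\{g\ge1\}$, and $s_n(h)+\langle u_n^*,h\rangle\to0$ uniformly in $h$. The normal inequality gives, uniformly in $h$,

$$\langle v^*,h\rangle-\langle v^*,z\rangle\langle u_n^*,h\rangle\le\varepsilon'r+o(1)\qquad(n\to\infty).$$

Thus $\limsup\|v^*-\langle v^*,z\rangle u_n^*\|\le\varepsilon'$, and the same holds for $\tilde u_n^*$. It follows that $c|\langle v^*,z\rangle|\le2\varepsilon'$, and then that $\|v^*\|\le\varepsilon'+2L\varepsilon'/c$. $\square$

**PROOF OF THEOREM 7.3.** Both "if" statements have already been proved.

(a) For a $\tau$-continuous seminorm $p$, let $J_p$ be the natural map of $E$ into the completion of $(E/\ker p,p)$. If every $J_p$ factors through an Asplund space, then $\tau$ is admissible.

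So if $\tau$ is not admissible, Theorem 7.2 gives a seminorm $p$, a number $c>0$, and a nonempty set $A$ of functionals dominated by $p$, such that all nonempty relatively weak\* open subsets of $A$ have diameter greater than $c$. Applying this to the slices of $A$ shows that

$$g(z)=\sup_{u^*\in A}|\langle u^*,z\rangle|$$

is rough. Since $g\le p$, it is $\tau$-continuous. Say $g\le L\|\cdot\|$.

Let $C=\{g\ge1\}$, and take $x$ with $g(x)=1$. At interior points of $C$, all $F_\varepsilon$-normals have norm at most $\varepsilon$. Together with Lemma 7.4, this gives $N_b(C,x)=\{0\}$, whose polar is $E$.

On the other hand, $C+\rho tB$ lies in the $\tau$-closed set $\{g\ge1-L\rho t\}$, while $g(x-tx)=1-t$ for $t<1$. Taking $\rho<1/L$ shows that $-x\notin T_C^\tau(x)$. So (4.1) fails.

(b) Let $(v_k^*)$ be a bounded sequence with no weak\* convergent subsequence. After passing to a subsequence, all $v_k^*$ are nonzero and $\langle v_k^*,y\rangle\to1$ for some $y\in E$.

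The space $E$ is not Asplund [18], so its identity does not factor through an Asplund space. The construction in (a) gives a rough seminorm $g$. Then $g+\|\cdot\|$ is an equivalent rough norm, and we use it as the norm of $E$.

Choose $a_k$ with $\|a_k\|=2^{-k}$. The balls $B_k=B(a_k,8^{-k})$, $k\ge1$, have disjoint closures. Put

$$C=E\setminus\bigcup_k\{z\in B_k:\langle v_k^*,z-a_k\rangle>0\}.$$

For every $\varepsilon$, the functional $v_k^*$ is an $F_\varepsilon$-normal at $a_k$. So $\hat N_b(C,0)$ contains a weak\* cluster point of $(v_k^*)$, which is nonzero. We show that $\hat N_F(C,0)=\{0\}$.

Let $v^*$ be an $F_\varepsilon$-normal at $z\in C$. There are three cases.

(i) The point $z$ is interior to $C$, or $z=0$. Then $d_C(z+h)=o(\|h\|)$, so $\|v^*\|\le\varepsilon$.

(ii) The point $z$ is on the boundary of some $B_k$. Near $z$ the set $C$ contains $E\setminus B_k$. By Lemma 7.4, $\|v^*\|\le K\varepsilon$ with $K$ independent of $k$ and $z$.

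(iii) For some $k$, we have $z\in B_k$ and $\langle v_k^*,z-a_k\rangle=0$. Near $z$ the set $C$ contains $z+\ker v_k^*$. So $v^*$ is within $\varepsilon$ of a multiple of $v_k^*$.

Suppose that $F_{\varepsilon_j}$-normals $u_j^*$ at points $z_j\to0$, with $\varepsilon_j\to0$, converge weak\* to $u^*\ne0$. Then (iii) holds for all large $j$. Thus $\|u_j^*-\lambda_jv_{k_j}^*\|\to0$ for some scalars $\lambda_j$ and indices $k_j\to\infty$.

Evaluation at $y$ shows that $\lambda_j$ converges to some $\lambda$, and $\lambda\ne0$ because $u^*\ne0$. Hence $v^*_{k_j}\to u^*/\lambda$ weak\*, contrary to the choice of $(v_k^*)$. $\square$
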